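\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algorithm}{Algorithm}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Draw}{\textsc{Draw}}
\newcommand{\Coin}{\textsc{Coin}}

\title{On the exact simulation of optimal execution under stochastic liquidity at polynomial cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much computation is needed to solve a single-asset execution problem in which a Markov factor drives liquidity and volatility. Temporary impact follows a power law with exponent $\phi\in(0,1]$, and the inventory penalties have the same degree as the impact cost. The factor is accessed through a simulator of its exact transitions. We first assume that the coefficients are measurable and bounded, with the impact coefficient bounded away from zero, and we summarize the bounds by a condition number $\Lambda$. We construct an unbiased estimator of the optimal cost with relative root-mean-square error at most $\eps$, which uses on average at most $4\phi^{-1}\Lambda^{3+2/\phi}\eps^{-2}$ simulator calls. The bound is independent of the dimension of the factor. It is uniform in the terminal penalty above an explicit threshold, and it covers complete execution. In the worst case, every algorithm needs order $\Lambda^{1/\phi}\eps^{-2}$ calls. We also sample the optimal trading time of a share exactly, and we build nearly optimal admissible strategies, both at polynomial cost. We then remove the bounds. Under moment conditions that hold in lognormal models, the optimal cost of complete execution has an unbiased estimator that uses $O(\eps^{-2})$ calls.
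\end{abstract}

\section{Introduction}

An agent who must unwind a large position by a deadline pays for trading quickly and bears risk for trading slowly. When liquidity fluctuates at random, it may also be worth waiting for a better market. The best decision now then depends on the best decisions in all the markets that could follow. A direct simulation of this dependence nests one Monte Carlo experiment inside another at every decision time. A grid method needs a number of nodes that is exponential in the number of market factors. We ask whether either expense is necessary.

The model goes back to Almgren and Chriss \cite{AC}, and \cite{ATHL} gives empirical support for a concave power law of temporary impact. Almgren \cite{Alm} made liquidity and volatility lognormal. With random coefficients, the value function solves a semilinear equation with power absorption, whose terminal value is infinite when complete execution is required. Existence, uniqueness and verification for this equation have been studied in \cite{AJK,GHS,GP,HX,KP}.

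Much less is known about computing the solution. Souza and Thamsten \cite{ST} allow a multidimensional factor and bounded, merely continuous coefficients. They replace the constraint by a finite penalty $A$, solve the resulting equation by a monotone iteration, and recover the constrained problem as $A\to\infty$. Each iteration solves a linear PDE, no rate is given, and their experiments use one factor and a capped lognormal impact. Ackermann, Kruse and Popier \cite{AKP} recently obtained error bounds for a time discretization of the singular equation. They require the impact coefficient to be a bounded It\^o process with bounded characteristics, and their scheme takes conditional expectations as given.

General Monte Carlo methods for semilinear equations avoid spatial grids, but they are sensitive to the strength of the nonlinearity. The branching estimators of \cite{HOTTW} need a short horizon or a small nonlinearity. The error bounds for multilevel Picard methods in \cite{HJKNW} grow exponentially in the product of the horizon and the Lipschitz constant. In the infinite-horizon versions \cite{BGJ,BJKK}, the power of $1/\eps$ in the cost depends on a contraction constant. For the execution problem, the time integral of the Lipschitz constant diverges as $A\to\infty$. Even per unit of logarithmic time, this constant is a power of the ratio between the worst and the best liquidity.

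In the present work we show that the problem can be solved exactly, with a polynomial number of calls to a simulator of the factor. Let $\phi\in(0,1]$ be the impact exponent. For bounded measurable coefficients, with impact bounded away from zero, let $\Lambda$ be the condition number \eqref{eq:Lambda}. For a risk neutral agent who must execute completely, it is the ratio of the bounds on the impact coefficient. For $A=\infty$, and for every finite $A$ above the threshold used in \cite{ST}, we obtain the following results in any dimension.
\begin{itemize}
\item The optimal cost has an unbiased estimator with relative root-mean-square error at most $\eps$ that uses on average at most $4\phi^{-1}\Lambda^{3+2/\phi}\eps^{-2}$ calls (Theorem \ref{thm:value}).
\item The time at which a randomly chosen share is optimally traded can be sampled exactly, as the market unfolds, with $O(\Lambda^{3+2/\phi})$ calls on average (Theorem \ref{thm:curve}). An admissible strategy within a factor $1+\eps$ of the optimum can be run with $\eps^{-2}\log(e\Lambda/\eps)$ calls, times a polynomial in $\Lambda$ (Theorem \ref{thm:strategy}).
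\end{itemize}
Conversely, for $A=\infty$, $\Lambda\ge2$ and small $\eps$, every algorithm needs order $\Lambda^{1/\phi}\eps^{-2}$ calls on some instance (Theorem \ref{thm:lower}). So the power of $\eps$ in Theorem \ref{thm:value} is optimal, and the power of $\Lambda$ is optimal up to a factor of at most five.

The polynomial dependence on $\Lambda$ is the main point. A polynomial cost is integrable against lognormal tails, whereas an exponential cost is not. This lets us remove the caps altogether. Under the moment conditions (H4), which cover Almgren's lognormal model with any number of Gaussian factors, we estimate the cost of complete execution without bias using $O(\eps^{-2})$ calls (Theorem \ref{thm:uncapped}).

Our method simulates a probability measure that we call the cost distribution. It records when, in which market, and for which reason a randomly chosen unit of the optimal cost is spent. We deform the market, starting from one in which the value function is explicit. The logarithmic derivative of the value along the deformation is an expectation under the cost distribution. We embed this distribution in a family that evolves as the law of a jump process. The jump rates are bounded in terms of $\phi$ alone, and each jump needs only samples from earlier stages. Since the deformation has length $\log\Lambda$, the resulting recursion has polynomial size.

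The closest probabilistic representation is that of Schied \cite{Sch}, which uses superprocesses. These exist for absorption exponents at most two \cite{Dyn}, that is, for $\phi\ge1$, so they do not reach concave impact. Simulator complexity has been studied for nested expectations of fixed depth \cite{SW} and for discounted Bellman equations \cite{Grill,Bell}. Several of our ingredients are classical: thinning \cite{LS}, Poisson product estimators \cite{BPRF}, Poisson counts along an interpolating family \cite{HS}, and tree expansions of nonlinear jump equations \cite{Wild}. A recursion that calls itself only at smaller random labels also appears in local graph algorithms \cite{NO,YYI}. To our knowledge, the evolution equation of Lemma \ref{lem:forward} and the polynomial bounds that follow from it are new.

Section \ref{sec:model} describes the model and the computational setting. Section \ref{sec:bounded} treats bounded coefficients, Section \ref{sec:unbounded} treats unbounded ones, and Section \ref{sec:concl} concludes. Two proofs are deferred to the appendices.

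Throughout, $(\Omega,\mathcal F,\mathbb F,\mathbb P)$ is a filtered probability space, $\E_t$ is conditional expectation given $\mathcal F_t$, and
\[
p=1+\phi,\qquad r=1/\phi\ge1,\qquad m=1+r,\qquad \mu=2m+1=3+2/\phi .
\]
Thus $pr=m$ and $m\le2r$. Functions are Borel, and $\|\cdot\|$ denotes the supremum norm or the associated operator norm.

\section{The model}\label{sec:model}

\subsection{State processes}

The agent starts with $q\ne0$ shares and trades at the rate $\nu$, so that her inventory is $Q_t=q+\int_0^t\nu_u\,du$. She pays a temporary impact $\kappa_t|\nu_t|^\phi$ per share, and the unaffected price is a martingale with volatility $\sigma_t$. We write $\kappa_t=\kappa(t,y_t)$ and $\sigma_t=\sigma(t,y_t)$. Given a risk aversion $\gamma\ge0$, we put $\lambda=\gamma\sigma^p$.
\begin{itemize}
\item[\textbf{(H1)}] The factor $y$ is a right-continuous $\mathbb F$-Markov process in a Polish space $\mathcal Y$, with a Borel transition function. It can be started from any time and state, and $y_0$ is given.
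\item[\textbf{(H2)}] There are known constants such that $0<\underline\kappa\le\kappa\le\overline\kappa$ and $0\le\lambda\le\overline\lambda$.
\end{itemize}
These hypotheses include the diffusion models of \cite{ST}, as well as models with jumps or regime switching. No continuity of $\kappa$ or $\sigma$ is assumed.

\subsection{Performance criteria and the value function}

A strategy is admissible if it is progressively measurable and $\E\int_0^T|\nu_t|^p\,dt<\infty$. Its cost, which is the negative of the criterion in \cite{ST}, is
\[
\mathcal C(\nu)=\E\Big[\int_0^T\big(\kappa_t|\nu_t|^p+\lambda_t|Q_t|^p\big)\,dt+A|Q_T|^p\Big].
\]
The case $A<\infty$ is the \emph{regularized problem}. The case $A=\infty$ is the \emph{constrained problem}, in which we also require $Q_T=0$ and drop the last term. By homogeneity, $\inf_\nu\mathcal C(\nu)=Y|q|^p$ for a number $Y$, the optimal cost of a unit position. In the notation of \cite{ST}, $Y=-z^A(0,y_0)$. We keep their condition on the penalty.
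\begin{itemize}
\item[\textbf{(H3)}] Either $A=\infty$, or $A>(\overline\lambda\,\overline\kappa^{\,r}/\phi)^{1/m}$.
\end{itemize}

\subsection{The simulator and the condition number}

One \emph{simulator call} takes $t\le t'$ and a state $y$. It returns an independent draw of $y_{t'}$ given $y_t=y$, together with the values of $\kappa$ and $\lambda$ at the new point. We measure computation by the expected number of calls. Real arithmetic and uniform random numbers are exact. Gaussian Ornstein--Uhlenbeck factors of any dimension have such a simulator. If a diffusion can only be simulated approximately, our results apply to the simulated model.

The condition number is
\begin{equation}\label{eq:Lambda}
\Lambda=\frac{M}{\underline\kappa},\qquad
M=\begin{cases}\overline\kappa+\overline\lambda T^p,&A=\infty,\\ 3(\overline\kappa+\overline\lambda T^p),&A<\infty.\end{cases}
\end{equation}
If $\Lambda=1$, trading at a constant rate is optimal. We assume $\Lambda>1$ and set $L=\log\Lambda$.

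\begin{lemma}\label{lem:ext}
Assume (H1)--(H3) with $A<\infty$, and put $T_A=T+(\overline\kappa/A)^r$. Extend the model to $(T,T_A]$ by $y_t=y_T$, $\kappa=\overline\kappa$ and $\lambda=0$. The constrained problem on $[0,T_A]$ has the same value as the regularized problem on $[0,T]$, and restricting a strategy to $[0,T]$ does not increase its cost. Moreover, $\overline\kappa+\overline\lambda T_A^p\le M$.
\end{lemma}
\begin{proof}
If $Q_{T_A}=0$, Jensen's inequality gives
\[
\int_T^{T_A}\overline\kappa|\nu_t|^p\,dt\ge\overline\kappa(T_A-T)^{-\phi}|Q_T|^p=A|Q_T|^p,
\]
with equality for a constant rate. For the last claim, $T_A^p\le2T^p+2(\overline\kappa/A)^m$, and (H3) gives $\overline\lambda(\overline\kappa/A)^m\le\overline\kappa$.
\end{proof}

It is therefore enough to carry out the proofs for $A=\infty$, using only that $M\ge\overline\kappa+\overline\lambda T^p$. We do so from now on.

\section{Analysis of the problem with bounded coefficients}\label{sec:bounded}

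\subsection{The Hamilton--Jacobi--Bellman equation in logarithmic time}

Put $t(s)=T(1-e^{-rs})$ for $s\ge0$. Then $X_s=(s,y_{t(s)})$ is a time-homogeneous Markov process in $\X=[0,\infty)\times\mathcal Y$. For $x=(s,y)$ and $t=t(s)$, define
\[
a(x)=\Big(\frac{M}{\kappa(t,y)}\Big)^r,\qquad f(x)=\frac{r\,\lambda(t,y)(T-t)^p}{M}.
\]
With $\vartheta=\overline\lambda T^p/M<1$, we have $f\le r\vartheta$ and $a\ge(1-\vartheta)^{-r}\ge1+r\vartheta$. Hence
\begin{equation}\label{eq:af}
0\le f\le r,\qquad 1+f\le a\le\Lambda^r .
\end{equation}

For bounded $u$ and $h$, we write $\G u=h$ if $\E_xu(X_s)=u(x)+\E_x\int_0^sh(X_v)\,dv$ for all $x$ and $s$. The substitution $z=-M(T-t)^{-\phi}U$ turns the singular equation of \cite{ST} into
\begin{equation}\label{eq:main}
\G U=aU^m-U-f .
\end{equation}

If $\G u=h$, then $u(X_s)-\int_0^sh(X_v)\,dv$ is a martingale. Let $K$ be adapted and absolutely continuous, with $K_0$ bounded and $\E_x\int_0^s|K_v'|\,dv<\infty$. Conditioning and Fubini's theorem give the product rule
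\begin{equation}\label{eq:product}
\E_x[K_su(X_s)]=\E_x[K_0]\,u(x)+\E_x\int_0^s\big(K_vh(X_v)+K_v'u(X_v)\big)\,dv .
\end{equation}

\subsection{Some preliminary results}

The results of this subsection are standard in substance. We prove them because we need them for measurable coefficients and for potentials that change sign. Call a bounded function $c$ \emph{transient} if $\G u=cu-h$ for some bounded $u,h$ with $\inf u>0$ and $\inf h>0$. Put
\[
R_c\psi(x)=\E_x\int_0^\infty e^{-\int_0^sc(X_v)\,dv}\,\psi(X_s)\,ds .
\]

\begin{lemma}\label{lem:res}
If $c$ is transient, with $u,h$ as above, then $R_c$ is a positive operator on bounded functions and $\|R_c\|\le\sup u/\inf h$. The function $R_c\psi$ is the unique bounded solution of $\G F=cF-\psi$. If $c'$ is also transient, then
\begin{equation}\label{eq:resid}
R_{c'}-R_c=R_c\,(c-c')\,R_{c'} .
\end{equation}
\end{lemma}
\begin{proof}
Let $K_s=e^{-\int_0^sc(X_v)dv}$ and $n(s)=\E_x[K_su(X_s)]$. By \eqref{eq:product},
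\[
n'(s)=-\E_x[K_sh(X_s)]\le-(\inf h/\sup u)\,n(s).
\]
So $\E_xK_s$ decays exponentially, uniformly in $x$, and $R_ch=u$. This gives the norm bound.

If $F$ is bounded and $\G F=cF-\psi$, then \eqref{eq:product} gives $F=R_c\psi$ as $s\to\infty$. Conversely, let $F=R_c\psi$. The Markov property and Fubini's theorem give
\[
\E_x\int_0^s(cF)(X_v)\,dv=\E_x\int_0^\infty\Big(\frac{K_{s'}}{K_{s\wedge s'}}-K_{s'}\Big)\psi(X_{s'})\,ds'
=\E_x\Big[\int_0^s\psi(X_v)\,dv+F(X_s)\Big]-F(x),
\]
which says that $\G F=cF-\psi$. Finally, $F=R_{c'}\psi$ solves $\G F=cF-(\psi+(c-c')F)$, and \eqref{eq:resid} follows.
\end{proof}

\begin{lemma}\label{lem:U}
Under \eqref{eq:af}, equation \eqref{eq:main} has a unique solution with $\Lambda^{-1}\le U\le1$. Along a curve of pairs $(a,f)$ that satisfy \eqref{eq:af} and are $C^1$ in the supremum norm, the solution is also $C^1$ in that norm, and
\begin{equation}\label{eq:deriv}
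\dot U=R_c\big[\dot f-\dot a\,U^m\big],\qquad c=maU^r-1 .
\end{equation}
\end{lemma}
\begin{proof}
For existence we use monotone iteration, as in \cite{ST}. Let $C=m\Lambda^r$ and $F(u)=(C+1)u+f-au^m$. Then $F$ is increasing on $[0,1]$, $F(1)\le C$ and $F(1/\Lambda)\ge C/\Lambda$. The iterates $U^{(0)}=1$, $U^{(n+1)}=R_CF(U^{(n)})$ therefore decrease and stay in $[1/\Lambda,1]$. Their limit satisfies $U=R_CF(U)$, which is \eqref{eq:main}.

Let $U,\tilde U$ be solutions in this range for the pairs $(a,f)$ and $(\tilde a,\tilde f)$. Put $\tilde c=a(U^m-\tilde U^m)/(U-\tilde U)-1$, where difference quotients are read as derivatives when $U=\tilde U$. Then $\G U=\tilde cU-h$, with
\[
h=aU\tilde U\,\frac{U^r-\tilde U^r}{U-\tilde U}+f\ge r\Lambda^{-m}.
\]
So $\tilde c$ is transient and $\|R_{\tilde c}\|\le\Lambda^m$. Subtracting the two equations gives
\[
U-\tilde U=R_{\tilde c}\big[f-\tilde f-(a-\tilde a)\tilde U^m\big].
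\]
This proves uniqueness and Lipschitz dependence on $(a,f)$. As $(\tilde a,\tilde f)\to(a,f)$, we get $\tilde c\to c$ uniformly, and $R_{\tilde c}\to R_c$ in norm by \eqref{eq:resid}. Formula \eqref{eq:deriv} and the continuity of its right side follow.
\end{proof}

Let $V\ge0$ be a bounded progressive process, indexed by logarithmic time. Consider the strategy $\nu_t=-a(X_s)V_s^rQ_t/(T-t)$, where $t=t(s)$. Put $D_s=\exp\int_0^s(1-ma(X_v)V_v^r)\,dv$. Since $dt=r(T-t)\,ds$ and $\kappa a^p=Ma$, we have
\begin{equation}\label{eq:cost}
\begin{aligned}
M(T-t)^{-\phi}|Q_t|^p&=MT^{-\phi}|q|^p\,D_s,\\
\kappa_t|\nu_t|^p\,dt&=MT^{-\phi}|q|^p\,D_s\,ra(X_s)V_s^m\,ds,\\
\lambda_t|Q_t|^p\,dt&=MT^{-\phi}|q|^p\,D_s\,f(X_s)\,ds .
\end{aligned}
\end{equation}
The following verification result is of the kind proved in \cite{AJK,GHS,ST}. Its proof is in Appendix \ref{app:ver}.

\begin{theorem}\label{thm:ver}
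Assume (H1), (H2) and $A=\infty$. The optimal cost of a unit position at time $t=t(s)$ is $Y_t=M(T-t)^{-\phi}U(X_s)$. The optimal strategy corresponds to $V=U(X)$, that is,
\[
\nu^*_t=-(Y_t/\kappa_t)^rQ^*_t,\qquad Q^*_t=q\exp\Big(-r\int_0^s(aU^r)(X_v)\,dv\Big).
\]
\end{theorem}

\subsection{Deforming the market from an explicit solution}

If $a=1+f$, the solution of \eqref{eq:main} is $U=1$. We join this market to the given one by setting
\[
g=\frac1{rL}\log\frac a{1+f}\in[0,1],\qquad a_\theta=(1+f)e^{r\theta g}\qquad(0\le\theta\le L).
\]
Each pair $(a_\theta,f)$ satisfies \eqref{eq:af}. Moreover $a_\theta$ is nondecreasing in $\theta$, $a_\theta\le me^{r\theta}$ and $a_L=a$. Let $U_\theta$ be the corresponding solution, so that $U_0=1$ and $U_L=U$. Dots will denote derivatives in $\theta$.

For $0\le\theta\le\eta\le L$, put
\[
c=ma_\eta U_\theta^r-1,\qquad h=(ma_\eta-a_\theta)U_\theta^m\ge r\Lambda^{-m}.
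\]
Equation \eqref{eq:main} for $U_\theta$ reads $\G U_\theta=cU_\theta-(h+f)$. Hence $c$ is transient, $\|R_c\|\le\Lambda^m$ and $U_\theta=R_c[h+f]$.

Let $\X^\dagger=\{x^\dagger:x\in\X\}$ be a disjoint copy of $\X$. For a function $\psi$ on $\X\cup\X^\dagger$, write $\psi^\dagger(x)=\psi(x^\dagger)$. Then
\begin{equation}\label{eq:Pi}
\Pi_\theta^\eta\psi=U_\theta^{-1}R_c\big[h\psi+f\psi^\dagger\big]
\end{equation}
defines a Markov kernel from $\X$ to $\X\cup\X^\dagger$.

For $\theta=\eta=L$ we have $h=raU^m$, and \eqref{eq:cost} shows that
\begin{equation}\label{eq:costdist}
\Pi_L^L\psi(X_0)=\frac1{Y|q|^p}\,\E\int_0^T\Big(\kappa_t|\nu^*_t|^p\,\psi(X_{s(t)})+\lambda_t|Q^*_t|^p\,\psi^\dagger(X_{s(t)})\Big)dt ,
\end{equation}
where $s(t)$ is the inverse of $t(s)$. We call $\Pi_L^L$ the \emph{cost distribution}. Points of $\X$ stand for impact costs, and points of $\X^\dagger$ for risk costs. The second parameter $\eta$ serves to make $c$ nonincreasing in $\theta$, which gives the jump rates below the right sign.

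Define
\[
w_\theta=-\frac{\dot U_\theta}{U_\theta},\qquad
j_\theta^\eta=\frac{ra_\eta}{ma_\eta-a_\theta},\qquad
b_\theta^\eta=\frac{rg\,a_\theta}{ma_\eta-a_\theta}.
\]
We extend these three functions, and $g$, by zero to $\X^\dagger$. Since $ma_\eta-a_\theta\ge ra_\eta$, both $j_\theta^\eta$ and $b_\theta^\eta$ take values in $[0,1]$. They can be evaluated at any point returned by the simulator. The function $w_\theta$ is unknown, but the next lemma shows that it is a probability.

\begin{lemma}\label{lem:forward}
We have $w_\theta=\Pi_\theta^\theta g\in[0,1]$. Fix $\eta$, and abbreviate $\Pi=\Pi_\theta^\eta$, $w=w_\theta$, $j=j_\theta^\eta$ and $b=b_\theta^\eta$. Then $\theta\mapsto\Pi$ is $C^1$ in operator norm on $[0,\eta]$, and
\begin{equation}\label{eq:forward}
\begin{aligned}
\dot\Pi\psi(x)=\int\Pi(x,d\xi)\Big\{&(mwj)(\xi)\,\big[\Pi\psi(\xi)-\psi(\xi)\big]\\
&+\big(mw(1-j)+b\big)(\xi)\,\big[\Pi\psi(x)-\psi(\xi)\big]\Big\},
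\end{aligned}
\end{equation}
where the integrand is zero on $\X^\dagger$.
\end{lemma}
\begin{proof}
We have $\dot a_\theta=rga_\theta$, and $h=ra_\theta U_\theta^m$ when $\eta=\theta$. So \eqref{eq:deriv} gives $-\dot U_\theta=R_c[hg]=U_\theta\Pi_\theta^\theta g$, which is the first claim.

For fixed $\eta$, direct differentiation gives
\[
\dot h=-(mw+b)\,h,\qquad -\dot c\,U_\theta=mrw\,a_\eta U_\theta^m=mwj\,h .
\]
By \eqref{eq:resid} and the uniform bound on $\|R_c\|$, the derivative of $R_c$ is $-R_c\dot cR_c$. Differentiating \eqref{eq:Pi}, and using $R_c[h\psi+f\psi^\dagger]=U_\theta\Pi\psi$, we obtain
\[
\dot\Pi\psi=w\,\Pi\psi+\Pi\big[mwj\,\Pi\psi\big]-\Pi\big[(mw+b)\psi\big].
\]
Take $\psi=1$. Since $\Pi1=1$, this gives $w=\Pi[mw(1-j)+b]$. Substituting this identity into the first term yields \eqref{eq:forward}.
\end{proof}

Equation \eqref{eq:forward} is the forward equation of a jump process in the variable $\theta$. At rate $mwj$, the current point is replaced by a fresh sample started from that point. At rate $mw(1-j)+b$, it is replaced by a fresh sample started from $x$. The total rate is at most $m+1$, whatever the value of $\Lambda$.

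\subsection{Exact simulation of the cost distribution}

The following two procedures call each other. Every call uses fresh randomness.

\begin{algorithm}\normalfont
$\Draw(x,\theta,\eta)$, for $x\in\X$ and $0\le\theta\le\eta\le L$.
\begin{enumerate}
\item Let $\bar c=m^2e^{r\eta}$. Starting from $x$, advance $X$ by independent exponential times of rate $\bar c$. At each point $\xi$ reached, stop with $Z=\xi$ with probability $(ma_\eta-1-f)(\xi)/\bar c$, stop with $Z=\xi^\dagger$ with probability $f(\xi)/\bar c$, and otherwise go on.
\item Sample a Poisson process of rate $m+1$ on $(0,\theta)$, and visit its points $v$ in increasing order. If $Z\in\X^\dagger$, do nothing at $v$. Otherwise perform (a) with probability $1/(m+1)$, and (b) with probability $m/(m+1)$.
\begin{enumerate}
\item With probability $b_v^\eta(Z)$, set $Z\leftarrow\Draw(x,v,\eta)$.
\item Call $\Coin(Z,v)$. If it returns $1$, set $Z\leftarrow\Draw(Z,v,\eta)$ with probability $j_v^\eta(Z)$, and $Z\leftarrow\Draw(x,v,\eta)$ with the remaining probability.
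\end{enumerate}
\item Return $Z$.
\end{enumerate}
$\Coin(x,\theta)$: let $Z=\Draw(x,\theta,\theta)$. Return $1$ with probability $g(Z)$, and $0$ otherwise.
\end{algorithm}

\begin{theorem}\label{thm:draw}
Assume \eqref{eq:af}. The procedure $\Draw(x,\theta,\eta)$ terminates almost surely, and its output has law $\Pi_\theta^\eta(x,\cdot)$. In particular, $\Coin(x,\theta)$ returns $1$ with probability $w_\theta(x)$. Each of $\Draw(x,\theta,\theta)$ and $\Coin(x,\theta)$ makes on average at most
\[
(m^3/r)\,e^{\mu\theta}\le(m^3/r)\,\Lambda^{3+2/\phi}
\]
simulator calls.
\end{theorem}
\begin{proof}
\emph{Termination.} For $\theta=0$ we have $h=ma_\eta-1-f\ge0$ and $h+f=c\in[r,\bar c]$. Step 1 therefore kills $X$ at rate $c$ by thinning, and it produces the law $\Pi_0^\eta(x,\cdot)$. Each trial stops with probability at least $r/\bar c$, so this step makes on average at most $\bar c/r$ simulator calls.

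Give the initial call of $\Draw$ depth $0$, and give depth $n+1$ to the calls made by a call of depth $n$. Each Poisson point $v$ causes at most two calls of $\Draw$, both with second argument $v$. Sample in advance the Poisson processes of all potential calls. The expected number of potential calls of depth $n$ is at most $(2(m+1)\theta)^n/n!$, which is summable. Hence the procedure terminates.

\emph{Cost.} Define
\[
B(\theta,\eta)=\frac{m^2}r\,e^{(m+1)\theta}\Big(e^{r\eta}+me^{m\theta}-me^{r\theta}\Big).
\]
Then $B(\theta,\theta)=(m^2/r)e^{(m+1)\theta}(me^{m\theta}-re^{r\theta})\le(m^3/r)e^{\mu\theta}$. Differentiation in $\theta$ shows that
\[
B(\theta,\eta)=\frac{m^2}re^{r\eta}+\int_0^\theta\big[mB(v,v)+(m+1)B(v,\eta)\big]\,dv .
\]
In Step 2, calls of $\Draw(\cdot,v,v)$ through $\Coin$ occur at rate at most $m$. Calls of $\Draw(\cdot,v,\eta)$ occur at rate at most $m+1$. By induction on $n$, the expected number of simulator calls made at depths up to $n$ is at most $B(\theta,\eta)$, for every $x$. Now let $n\to\infty$.

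\emph{Law.} Let $\hat\Pi_\theta^\eta(x,\cdot)$ be the law of the output. Once the points in $(0,v)$ have been visited, $Z$ has law $\hat\Pi_v^\eta(x,\cdot)$. The inner calls use fresh randomness, so $Z$ is a pure jump Markov process in $v$, with bounded rates. Its forward equation is the integrated form of \eqref{eq:forward}, with $\Pi_v^\eta$ replaced by $\hat\Pi_v^\eta$ and $w_v$ by $\hat\Pi_v^vg$. By Lemma \ref{lem:forward}, the families $\Pi$ and $\hat\Pi$ thus solve the same equation, and they agree at $\theta=0$.

Each term on the right side of that equation involves at most three Markov kernels, with multipliers bounded in terms of $m$. Consequently the bounded nondecreasing function
\[
\Delta(\theta)=\sup\big\{\|\hat\Pi_v^\eta-\Pi_v^\eta\|:\ 0\le v\le\theta,\ v\le\eta\le L\big\}
\]
satisfies $\Delta(\theta)\le C\int_0^\theta\Delta(v)\,dv$. Gronwall's lemma gives $\Delta=0$.
\end{proof}

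\subsection{The optimal cost and the optimal strategy}

We use the following formula for a Poisson process of finite intensity $\rho$, with independent marks $\chi_i$. If $\int\rho\,\E|F(\theta,\chi)|\,d\theta<\infty$, then
\begin{equation}\label{eq:campbell}
\E\prod_i\big(1+F(\theta_i,\chi_i)\big)=\exp\int\rho(\theta)\,\E F(\theta,\chi)\,d\theta .
\end{equation}
It follows by conditioning on the number of points.

\begin{theorem}\label{thm:value}
Assume (H1)--(H3), and let $0<\eps\le1$. There is an estimator $\hat Y$ such that
\[
\E\hat Y=Y,\qquad \E(\hat Y-Y)^2\le\eps^2Y^2,
\]
which uses on average at most $4\phi^{-1}\Lambda^{3+2/\phi}\eps^{-2}$ simulator calls. The same holds for $U(x)$ in place of $Y$, at every $x\in\X$.
\end{theorem}
\begin{proof}
Let $n=2/\eps^2$ and $\rho(\theta)=ne^{L-\theta}$. Sample a Poisson process $\{\theta_i\}$ on $(0,L)$ with intensity $\rho$, and set
\[
\hat U=\prod_i\Big(1-\frac{\Coin(x,\theta_i)}{\rho(\theta_i)}\Big).
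\]
By \eqref{eq:campbell} and Theorem \ref{thm:draw},
\[
\E\hat U=e^{-\int_0^Lw_\theta(x)d\theta}=U(x),\qquad
\E\hat U^2=U(x)^2\exp\int_0^L\frac{w_\theta(x)}{\rho(\theta)}\,d\theta\le U(x)^2e^{1/n}.
\]
The relative variance is at most $e^{1/n}-1\le\eps^2$. The expected number of calls is at most
\[
\int_0^Lne^{L-\theta}\,\frac{m^3}re^{\mu\theta}\,d\theta\le\frac{nm^2}{2r}\Lambda^\mu\le4r\Lambda^\mu\eps^{-2}.
\]
Finally, take $x=X_0$ and $\hat Y=MT^{-\phi}\hat U$.
\end{proof}

We next turn to the strategy. An \emph{online} procedure observes the actual market up to the present time, and runs the simulator independently of it.

\begin{theorem}\label{thm:curve}
Assume (H1)--(H3). There is an online procedure that stops at a random time $\zeta$ with
\[
\mathbb P\big(\zeta>t\mid (y_u)_{u\le T}\big)=Q^*_t/q\qquad(0\le t\le T),
\]
and that uses on average at most $5\phi^{-2}\Lambda^{3+2/\phi}$ simulator calls in total. If $N$ independent copies are run on the same market path, then $\hat Q_t=(q/N)\,\#\{i:\zeta_i>t\}$ satisfies
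\[
\E\sup_{t\le T}|\hat Q_t-Q^*_t|^2\le q^2/N .
\]
\end{theorem}
\begin{proof}
Make proposals at the points $s$ of a Poisson process of rate $r\Lambda^r$, in logarithmic time. At a proposal, read the coefficients at $x=X_s$, and reject with probability $1-a(x)/\Lambda^r$. If the proposal survives, sample a Poisson process of rate $r$ on $(0,L)$. Call $\Coin(x,\theta)$ at its points in increasing order, and reject as soon as a coin returns $1$. If none does, accept.

The probability that no coin has returned $1$ before $\theta$ is $\exp(-r\int_0^\theta w_v(x)\,dv)=U_\theta(x)^r$. Given the market path, the accepted proposals therefore form a Poisson process of intensity $r(aU^r)(X_s)$. Let $\zeta$ be the calendar time of the first one. Theorem \ref{thm:ver} gives the stated law.

Since $w\le1$, we have $U_\theta\le e^{L-\theta}U$. The coins of one surviving proposal thus cost on average at most
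\[
\int_0^LrU_\theta(x)^r\,\frac{m^3}re^{\mu\theta}\,d\theta\le\frac{m^3}{\mu-r}\,\Lambda^\mu U(x)^r\le m^2\Lambda^\mu U(x)^r .
\]
Reading the coefficients costs one call, and a proposal is accepted with probability $aU^r/\Lambda^r\ge\Lambda^{-2r}$. So the expected cost of a proposal is at most $(m^2+1)\Lambda^\mu$ times its acceptance probability. We stop at the first acceptance, so the total is at most $(m^2+1)\Lambda^\mu\le5r^2\Lambda^\mu$.

For the last claim, apply the Dvoretzky--Kiefer--Wolfowitz inequality \cite{Mas} conditionally on the market path. It gives $\mathbb P(\sup_t|\hat Q_t-Q^*_t|>|q|\delta)\le2e^{-2N\delta^2}$. Integrate this bound against $2\delta\,d\delta$.
\end{proof}

The curve $\hat Q$ has jumps, so it is not an admissible inventory. The next result, proved in Appendix \ref{app:strategy}, provides an admissible one.

\begin{theorem}\label{thm:strategy}
Assume (H1)--(H3), and let $0<\eps\le1$. There is an admissible randomized online strategy $\nu$ with $\mathcal C(\nu)\le(1+\eps)Y|q|^p$. Over the whole trading period, it uses on average at most
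\[
C_\phi\,\Lambda^{6+8/\phi}\,\eps^{-2}\log(e\Lambda/\eps)
\]
simulator calls, where $C_\phi$ depends only on $\phi$. When $A=\infty$, it executes completely.
\end{theorem}

\begin{remark}\normalfont
Theorem \ref{thm:draw} and the estimator $\hat U$ use only \eqref{eq:af} and the Markov property of $X$. For example, consider $\partial_tu=\Delta u+u-u^m$ on $\mathbb R^d$, with $m\ge2$ and $\delta\le u(0,\cdot)\le1$. Let $X$ be the backward space-time Brownian motion, frozen when it reaches time $0$. Take $f=0$, with $a=1$ before freezing and $a=u(0,\cdot)^{-r}$ afterwards. We obtain an unbiased estimator of $u(t,x)$ with $O(\delta^{-2m-1}\eps^{-2})$ calls, uniformly in $t$ and $d$.
\end{remark}

\subsection{A lower bound}

The powers in Theorem \ref{thm:value} cannot be removed, even for deterministic continuous liquidity. The proof is the usual two-hypothesis argument \cite{Tsy}.

\begin{theorem}\label{thm:lower}
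Let $\Lambda\ge2$ and $0<\eps\le\phi/54$. Take $T=1$, $\lambda=0$, $A=\infty$ and $y_t=t$. Suppose that, for every continuous $\kappa$ with $1\le\kappa\le\Lambda$, a randomized algorithm returns $Y$ within relative error $\eps$ with probability at least $3/4$, using on average at most $n$ simulator calls. Then
\[
n\ge6\cdot10^{-6}\,\phi^2\Lambda^{1/\phi}\eps^{-2}.
\]
\end{theorem}
\begin{proof}
By H\"older's inequality, $Y=(\int_0^1\kappa^{-r}dt)^{-\phi}$. Put $\beta=\Lambda^{-r}\le1/2$ and $\delta=54\eps/\phi\le1$. Let $\psi$ be the tent function of height one supported on $[0,1]$, and set
\[
\kappa(t)^{-r}=\beta+(1-\beta)\sum_{i=0}^{N-1}\omega_i\,\psi(Nt-i).
\]
Here the $\omega_i$ are independent Bernoulli variables, with mean $\pi_0=\beta/2$ under one hypothesis and $\pi_1=(1+\delta)\pi_0$ under the other.

As $N\to\infty$, the integral of $\kappa^{-r}$ converges in probability to $I_0$ or $I_1$, where $I_k=\beta+(1-\beta)\pi_k/2$. We have $I_1/I_0\ge1+\delta/9$, and so
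\[
(I_1/I_0)^\phi\ge1+\phi\delta/18=1+3\eps>\frac{1+\eps}{1-\eps}.
\]
A threshold on the output therefore identifies the hypothesis with probability at least $3/4-o(1)$. If we stop the algorithm when it asks for more than $10n$ calls, this probability remains at least $0.65-o(1)$. The two laws of the observations are then at total variation distance at least $0.3-o(1)$.

Each call reveals at most one new $\omega_i$. The relative entropy of the two laws is thus at most $10n(\pi_1-\pi_0)^2/(\pi_0(1-\pi_0))\le10n\beta\delta^2$. Pinsker's inequality gives $0.18\le10n\beta\delta^2$ in the limit, which implies the claim.
\end{proof}

\section{Analysis of the problem with unbounded coefficients}\label{sec:unbounded}

In this section $A=\infty$ and $q=1$. We replace (H2) by the following hypothesis.
\begin{itemize}
\item[\textbf{(H4)}] We have $\kappa>0$ and $\lambda\ge0$, and there is $\alpha\in(0,1]$ such that, for every $k\ge1$,
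\[
H_k:=\sup_{0\le t<t'\le T}\E\Big[\kappa_{t'}^k+\kappa_{t'}^{-k}+\lambda_{t'}^k+\exp\Big(k\,\frac{|\log\kappa_{t'}-\log\kappa_t|}{(t'-t)^\alpha}\Big)\Big]<\infty .
\]
\end{itemize}
It holds if $\log\kappa_t$ and $\log\sigma_t$ are Gaussian processes with bounded means and variances, and $\E|\log\kappa_{t'}-\log\kappa_t|^2\le C|t'-t|^{2\alpha}$. In particular, it holds with $\alpha=1/2$ when they are affine functions of an Ornstein--Uhlenbeck factor, as in \cite{Alm}. The bounds on $H_k$ then involve only $T$, $\phi$, $\gamma$ and these scalar Gaussian bounds, and not the dimension.

Constants in this section depend only on $\phi$, $T$, $\alpha$, the order $k$ under consideration, and finitely many of the numbers $H_{k'}$.

\subsection{The limit relative to the caps}

For integers $n\ge0$, let $\kappa^{(n)}=(\kappa\wedge e^n)\vee e^{-n}$ and $\lambda^{(n)}=\lambda\wedge e^n$. Define $\chi_n$ on $\X\cup\X^\dagger$ by
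\[
\chi_n=\log\frac{\kappa^{(n+1)}}{\kappa^{(n)}}\ \text{ on }\X,\qquad \chi_n^\dagger=\log\frac{\lambda^{(n+1)}}{\lambda^{(n)}},
\]
with $\chi_n^\dagger=0$ where $\lambda=0$. Then $|\chi_n|\le1$, and $\chi_n$ vanishes unless $|\log\kappa|>n$ or $\lambda>e^n$. For $\ell\in[n,n+1]$, interpolate by
\[
\kappa^{(\ell)}=\kappa^{(n)}e^{(\ell-n)\chi_n},\qquad\lambda^{(\ell)}=\lambda^{(n)}e^{(\ell-n)\chi_n^\dagger}.
\]
These models satisfy (H2), with the common constants $M=(1+T^p)e^{n+1}$ and $\Lambda_n=(1+T^p)e^{2n+2}$. Let $Y^{(\ell)}$, $\nu^{(\ell)}$ and $\Pi^{(\ell)}$ be the optimal cost, the optimal strategy, and the cost distribution started at $X_0$.

\begin{lemma}\label{lem:moments}
Assume (H1) and (H4). Then $\inf_\ell Y^{(\ell)}>0$, and $\E|\nu^{(\ell)}_t|^k\le C_k$ for all $k\ge1$, $\ell\ge0$ and $t<T$.
\end{lemma}
\begin{proof}
The function $\log\kappa^{(\ell)}$ is a $1$-Lipschitz function of $\log\kappa$, lying between $0$ and $\log\kappa$. Also $\lambda^{(\ell)}\le\lambda$. So every capped model satisfies (H4) with the same constants, and we drop $\ell$. With $\tau=T-t$, we have
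\[
\Big(\E_t\int_t^T\kappa_u^{-r}\,du\Big)^{-\phi}\le Y_t\le\tau^{-p}\,\E_t\int_t^T(\kappa_u+T^p\lambda_u)\,du .
\]
The lower bound follows from H\"older's and Jensen's inequalities, and it proves the first claim. The upper bound follows by trading at a constant rate.

Put $G_t=\tau(Y_t/\kappa_t)^r$, so that $|\nu_t|=G_tQ_t/\tau$. By the upper bound and Jensen's inequality, all moments of $G_t$ are bounded uniformly in $t$. By the lower bound,
\[
G_t\ge\frac1{K_t}\ge1-\log K_t,\qquad K_t:=\frac1\tau\,\E_t\int_t^Te^{r|\log\kappa_u-\log\kappa_t|}\,du\ge1 .
\]
Hence $Q_t/\tau\le T^{-1}e^J$, where $J=\int_0^T(T-u)^{-1}\log K_u\,du$.

Apply Jensen's inequality first to the probability measure $\alpha T^{-\alpha}(T-u)^{\alpha-1}du$, and then to the average that defines $K_u$. For $k\ge1$ this gives
\[
\E e^{kJ}\le\sup_{u<T}\E\Big[K_u^{\,kT^\alpha/(\alpha(T-u)^\alpha)}\Big]\le H_{k'},\qquad k'=1\vee(krT^\alpha/\alpha).
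\]
The Cauchy--Schwarz inequality completes the proof.
\end{proof}

\begin{lemma}\label{lem:caps}
Assume (H1) and (H4). Then $Y^{(n)}\to Y$. Moreover, for $n<\ell<n+1$ and every $k\ge1$,
\[
\frac d{d\ell}\log Y^{(\ell)}=\Pi^{(\ell)}\chi_n,\qquad \Pi^{(\ell)}\chi_n^2\le C_ke^{-kn}.
\]
\end{lemma}
\begin{proof}
On $[n,n+1]$, the derivatives in $\ell$ of the normalized coefficients are $\dot a=-r\chi_na$ and $\dot f=\chi_n^\dagger f$. So \eqref{eq:deriv} gives $\dot U=R_c[raU^m\chi_n+f\chi_n^\dagger]$, which is the stated formula for the derivative.

By \eqref{eq:costdist}, Lemma \ref{lem:moments} and the Cauchy--Schwarz inequality,
\[
\Pi^{(\ell)}\chi_n^2\le C\int_0^T\mathbb P\big(|\log\kappa_t|>n\text{ or }\lambda_t>e^n\big)^{1/2}dt .
\]
Markov's inequality bounds this by $C_ke^{-kn}$.

For the limit, note that $\kappa^{(n)}\le\kappa+e^{-n}$ and $\lambda^{(n)}\le\lambda$. Every admissible $\nu$ therefore satisfies $Y^{(n)}\le\mathcal C(\nu)+e^{-n}\E\int_0^T|\nu_t|^pdt$, whence $\limsup Y^{(n)}\le Y$. Conversely,
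\[
Y\le\mathcal C(\nu^{(n)})\le Y^{(n)}+\E\int_0^T\Big(|\kappa_t-\kappa_t^{(n)}|\,|\nu_t^{(n)}|^p+\lambda_t-\lambda_t^{(n)}\Big)dt .
\]
The last term tends to zero by Lemma \ref{lem:moments} and (H4).
\end{proof}

\subsection{The optimal cost without caps}

\begin{theorem}\label{thm:uncapped}
Assume (H1), (H4) and $A=\infty$, and let $0<\eps\le1$. There is an estimator $\hat Y$ with $\E\hat Y=Y$ and $\E(\hat Y-Y)^2\le\eps^2Y^2$, which uses on average at most $C\eps^{-2}$ simulator calls. The constant $C$ depends only on $\phi$, $T$, $\alpha$ and finitely many of the $H_k$.
\end{theorem}
\begin{proof}
Fix $N\ge1$. Let $\hat Y^{(0)}$ be the estimator of $Y^{(0)}$ from Theorem \ref{thm:value}, with relative variance at most $1/N$. Independently, sample a Poisson process $\{\ell_i\}$ on $(0,\infty)$ with the finite intensity $\rho(\ell)=Ne^{-(2\mu+1)\ell}$. For each $i$, draw $Z_i$ from $\Pi^{(\ell_i)}$ by Theorem \ref{thm:draw}. Set
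\[
\hat Y=\hat Y^{(0)}\prod_i\Big(1+\frac{\chi_{\lfloor\ell_i\rfloor}(Z_i)}{\rho(\ell_i)}\Big).
\]
By Lemma \ref{lem:caps}, all the integrals below converge absolutely. Formula \eqref{eq:campbell} gives
\[
\E\hat Y=Y^{(0)}\exp\int_0^\infty\Pi^{(\ell)}\chi_{\lfloor\ell\rfloor}\,d\ell=Y
\]
and
\[
\E\hat Y^2\le Y^2\Big(1+\frac1N\Big)\exp\int_0^\infty\frac{\Pi^{(\ell)}\chi_{\lfloor\ell\rfloor}^2}{\rho(\ell)}\,d\ell\le Y^2e^{C_1/N},
\]
for a constant $C_1\ge1$. The expected number of calls is at most
\[
CN+\frac{m^3}r\int_0^\infty\rho(\ell)\,\Lambda_{\lfloor\ell\rfloor}^\mu\,d\ell\le C'N .
\]
Take $N=2C_1/\eps^2$.
\end{proof}

\section{Conclusions}\label{sec:concl}

We studied single-asset execution with power-law impact and a homogeneous risk term, given an exact simulator of the market factor. For bounded coefficients, the worst-case number of calls needed to compute the optimal cost lies between constant multiples of $\Lambda^{1/\phi}\eps^{-2}$ and $\Lambda^{3+2/\phi}\eps^{-2}$. Neither the dimension of the factor nor the singular terminal condition affects the upper bound. The same sampler gives exact optimal trading times and nearly optimal admissible strategies. Because its cost is polynomial in $\Lambda$, it also yields the optimal cost in lognormal models without caps.

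We have not determined the exact power of $\Lambda$. The upper bounds are large when $\Lambda$ is large, and we report no numerical experiments. The argument uses both the homogeneity of the criterion and the positivity of the cost distribution on a scalar problem. It does not cover several assets with cross-impact, or a quadratic risk term when $\phi<1$.

\appendix

\section{Proof of the verification result}\label{app:ver}

We start at time $0$, since the argument is the same from any other time. Define $Y_t=M(T-t)^{-\phi}U(X_{s(t)})$, and let $\nu$ be admissible. Apply \eqref{eq:product} to $U$ and $K_s=MT^{-\phi}e^s|Q_{t(s)}|^p$, and return to calendar time. For $t'<T$ we get
\[
\E\big[Y_{t'}|Q_{t'}|^p\big]-Y_0|q|^p=\E\int_0^{t'}\Big[\big(\phi\kappa_t^{-r}Y_t^m-\lambda_t\big)|Q_t|^p+pY_t|Q_t|^\phi\operatorname{sign}(Q_t)\,\nu_t\Big]dt .
\]
Young's inequality gives
\[
-pY_t|Q_t|^\phi\operatorname{sign}(Q_t)\,\nu_t\le\kappa_t|\nu_t|^p+\phi\kappa_t^{-r}Y_t^m|Q_t|^p,
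\]
with equality when $\nu_t=-(Y_t/\kappa_t)^rQ_t$. Hence
\begin{equation}\label{eq:ver}
Y_0|q|^p\le\E\Big[Y_{t'}|Q_{t'}|^p+\int_0^{t'}\big(\kappa_t|\nu_t|^p+\lambda_t|Q_t|^p\big)dt\Big].
\end{equation}
Since $Q_T=0$, H\"older's inequality gives $Y_{t'}|Q_{t'}|^p\le M\int_{t'}^T|\nu_t|^pdt$. This tends to zero in $L^1$ as $t'\uparrow T$, so $Y_0|q|^p\le\mathcal C(\nu)$.

The strategy $\nu^*$ is bounded on $[0,t']$, and for it \eqref{eq:ver} is an equality. Thus $\mathcal C(\nu^*)\le Y_0|q|^p$, which also gives $\E\int_0^T|\nu^*_t|^pdt<\infty$. Since $aU^r\ge\Lambda^{-r}$, we have $Q^*_T=0$. So $\nu^*$ is admissible and optimal. It is unique by strict convexity. \qed

\section{Proof of Theorem \ref{thm:strategy}}\label{app:strategy}

We prove the result with $1+5\eps$ in place of $1+\eps$, which suffices. Put
\[
\beta=\frac{\eps}{8\Lambda^{m+r}},\qquad\varrho=\frac{mr\Lambda^r}\beta,\qquad\delta=\frac{\eps}{2m\Lambda^{m+r}},\qquad s^*=3\Lambda^m\log(\Lambda/\eps).
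\]
At logarithmic time $0$, and at the points of an independent Poisson process of rate $\varrho$ on $(0,s^*)$, estimate $U(X_s)$ by Theorem \ref{thm:value} with relative variance at most $\delta$. Project the estimate onto $[1/\Lambda,1]$. Its mean square error $e(X_s)$ is then at most $\delta$.

Let $V_s$ be the most recent estimate. Trade at the rate $-aV^rQ/(T-t)$ until $s^*$, and execute the remainder at a constant rate. This strategy is bounded and satisfies $Q_T=0$. The expected number of simulator calls is at most
\[
(1+\varrho s^*)\,\frac{4r\Lambda^\mu}\delta\le C_\phi\Lambda^{6+8r}\eps^{-2}\log(e\Lambda/\eps).
\]

To bound the cost, write $U$, $a$ and $f$ for their values at $X_s$, and define
\[
W_s=(1+\eps)U+\beta\big[(U-V)^2-U^2\big].
\]
Since $\beta\le\eps U$, we have $U\le W\le(1+2\eps)U\le3$. For fixed $V$, the quantity $W$ is affine in $U$. We may therefore apply \eqref{eq:product} between consecutive updates, and then compensate the jumps. With $D$ as in \eqref{eq:cost}, the function $n(s)=\E[D_sW_s]$ is absolutely continuous, and
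\[
n'(s)+\E\big[D_s(raV^m+f)\big]=\E[D_s\Xi_s]\qquad(s<s^*),
\]
where, by \eqref{eq:main},
\begin{align*}
\Xi={}&(1+\eps)\,a\,(U^m-mV^rU+rV^m)-\eps(raV^m+f)\\
&+\beta\Big[-2V\,\G U+(1-maV^r)\big((U-V)^2-U^2\big)\Big]+\varrho\beta\big[e-(U-V)^2\big].
\end{align*}
Taylor's formula gives $U^m-mV^rU+rV^m\le\frac12mr(U-V)^2$. Also $|\G U|\le\Lambda^r$, $|1-maV^r|\le m\Lambda^r$ and $aV^m\ge\Lambda^{-m}$. Using $m+2\le4r$, we find
\[
\Xi\le(mr\Lambda^r-\varrho\beta)(U-V)^2-\eps r\Lambda^{-m}+\beta(m+2)\Lambda^r+\varrho\beta\delta\le0 .
\]

By \eqref{eq:cost}, the expected cost up to $s^*$, divided by $MT^{-\phi}|q|^p$, is therefore at most $n(0)$. Moreover $n'\le-\Lambda^{-m}n/3$, so $n(s^*)\le\eps\,n(0)/\Lambda$.

Executing at a constant rate from time $t$ costs at most $M(T-t)^{-\phi}|Q_t|^p$. In the same units, the expected cost after $s^*$ is thus at most $\E D_{s^*}\le\Lambda n(s^*)\le\eps\,n(0)$. The total is at most
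\[
(1+\eps)\,n(0)\le(1+\eps)(1+2\eps)\,U(X_0)\le(1+5\eps)\,U(X_0).
\]
Theorem \ref{thm:ver} completes the proof. \qed

\end{document}
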